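# Adaptive minimax estimation for convolutions of densities by selection of frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the $m$-fold convolution $g$ of a density $f$ on $\mathbb R$, for a fixed $m\ge2$, from an $n$-sample of $f$ and under the global $\mathbb L_2$-risk. Our estimator inverts the $m$-th power of the empirical characteristic function on a data-driven set of frequencies. Assuming only $g\in\mathbb L_2(\mathbb R)$, we prove an oracle inequality over all Borel sets of frequencies. It implies the oracle inequality of Chesneau, Comte and Navarro (2013) without its factor $(\log n)^m$.

We then determine the minimax risk over the balls $\int(1+t^2)^{q\beta/2}|f^*(t)|^q\,dt\le L$, where $2\le q<\infty$, $\beta>0$ and $\rho=\beta+1/q>1/(2m)$. These include the Sobolev balls for $f$ and those for $g$. The estimator attains this risk adaptively. It does so with the exact asymptotic constant if $\rho\ge1/(2m-2)$, and up to a constant factor otherwise.

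*AMS Subject Classifications:* 62G07, 62G20, 62C20.

**Keywords.** Convolution of densities. Dirichlet process. Exact constant. Minimax rate. Oracle inequality.

## 1 Introduction

### 1.1 Problem statement and motivations

An insurer who records individual claims often needs the law of their total over a period. This leads to the following problem. We observe *i.i.d.* real random variables $X_1,\dots,X_n$, $n\ge2$, with unknown density $f$. For a fixed integer $m\ge2$, we want to estimate the density
$$g=\star_m f$$
of $X_1+\dots+X_m$. The performance of an estimator $\check g$ is measured by the global $\mathbb L_2$-risk $\mathbb E\|\check g-g\|_2^2$.

Convolution smooths, so $g$ may be regular even when $f$ is not square integrable. This happens, for instance, for gamma claims with a small shape parameter. We therefore assume only that $g\in\mathbb L_2(\mathbb R)$, which is needed for the risk to make sense.

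### 1.2 Previous work

Frees (1994) and Saavedra and Cao (2000) showed that kernel methods can estimate $g$ at the parametric rate. Limit theorems in function spaces were obtained by Schick and Wefelmeyer (2004), Giné and Mason (2007) and Nickl (2009), among others. Efficiency for $m=2$ and bounded $f$ is discussed by Bandyopadhyay (2012). Schick and Wefelmeyer (2009) found a logarithmic slowdown for sums of two squared observations, where the usual integrability condition fails.

The closest work is Chesneau, Comte and Navarro (2013), abbreviated CCN below. They use a spectral cut-off $\pi/h$ and choose $h$ by Lepski's method. For $f\in\mathbb L_2(\mathbb R)$, their Theorem 3.1 bounds the risk by
$$C\left(\inf_{1/h\in\{1,\dots,n^m\}}\Big(\frac{(\log n)^m}{hn^m}+\int_{|t|\ge\pi/h}|g^*(t)|^2dt\Big)+\frac1n\right).\tag{1.1}$$
For $f$ of Sobolev smoothness $\beta$, they state the rate $1/n$ if $\beta>1/(2m(m-1))$, and $(\log n/n)^{2m^2\beta/(2m\beta+1)}$ otherwise. They give no lower bound, and they leave the removal of the logarithm open. Later work includes the wavelet estimator of Chesneau and Navarro (2014), and the kernel and projection estimators of Comte and Neubert (2025) for convolutions of several densities on $\mathbb R^d$.

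### 1.3 Contributions and relation to prior work

We replace the choice of a bandwidth by the choice of an arbitrary set of frequencies. The resulting estimator $\hat g$ uses no knowledge of $f$, and it has the following properties.

- For every $f$ with $g\in\mathbb L_2(\mathbb R)$, it satisfies an oracle inequality over all Borel sets (Theorem 3.1). The variance term of order $1/n$ has leading constant arbitrarily close to one. Taking intervals gives (1.1) without the logarithm.
- It is adaptive minimax over the balls described in the abstract (Theorem 3.2). There are three regimes, and in two of them we obtain the exact constant. On Sobolev balls for $f$, the estimator is asymptotically efficient for every $\beta>0$. On Sobolev balls of order $m\beta$ for $g$, with $\beta<1/(2m(m-1))$, the minimax rate is the rate of CCN without its logarithm.
- When the polynomial weight is replaced by $(\log(e+|t|))^s$ and $2\le q\le2m-2$, it attains the minimax rate $n^{-\min(s,1)}$ (Theorem 3.3).

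To our knowledge, the oracle inequality, the lower bounds and the exact minimax constants are new.

Several ingredients are borrowed. The plug-in formula (2.1) is that of CCN. Thresholding the empirical characteristic function was used for density estimation, with a logarithmic loss, by Ammous, Dedecker and Duval (2023), following Duval and Kappus (2019). Our penalty is a continuous analogue of the variable selection penalties of Birgé and Massart (2001) and Abramovich *et al.* (2006). Dirichlet processes (Ferguson, 1973) served as least favourable priors for distribution functions in Phadia (1973).

Two further points are needed in our problem. Proposition 5.1 controls the noise on all sets of frequencies at once, without assuming that $f$ is bounded or square integrable. Proposition 5.2 gives a lower bound that remains valid at frequencies much larger than $n$.

### 1.4 Paper organization

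The estimator is defined in Section 2 and the results are stated in Section 3. Section 4 contains an example and comments on computation. All proofs are in Section 5.

## 2 Estimation procedure

### 2.1 Notations

We write $f^*(t)=\int f(x)e^{-itx}dx$, and similarly $Q^*$ for a measure $Q$. Thus $g^*=(f^*)^m$ and $|f^*|\le1$. The Lebesgue measure of a set $A$ is $|A|$. For $T>0$, $K_T$ denotes the Fejér density, for which $K_T^*(t)=(1-|t|/T)_+$.

For $2\le q<\infty$, $\beta>0$, $s\ge0$ and $L>0$, we consider the classes of densities
$$\mathcal S_q(\beta,L)=\Big\{f:\int(1+t^2)^{q\beta/2}|f^*(t)|^qdt\le L\Big\},$$
$$\Lambda_q(s,L)=\Big\{f:\int(\log(e+|t|))^s|f^*(t)|^qdt\le L\Big\}.$$
In both cases we call $w$ the weight and set $\|\psi\|_w=(\int w|\psi|^q)^{1/q}$. Note that $\mathcal S_2(\beta,L)$ is the Sobolev ball of order $\beta$ for $f$. The condition $f\in\mathcal S_{2m}(\beta,L)$ means that $g$ lies in the Sobolev ball of order $m\beta$.

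**Remark 2.1** CCN pass from the first of these balls to the second through the quantity $\sup_t(1+t^2)^\beta|f^*(t)|^2$, which is not controlled by $L$. Indeed, take $f(x)=K_\eta(x)(1+\cos\omega x)$ with $\omega\ge2$, $\eta=c\,\omega^{-2\beta}$ and $c$ small. Then $f\in\mathcal S_2(\beta,L)$, whereas $\int(1+t^2)^{m\beta}|g^*|^2$ is of order $\omega^{2(m-1)\beta}$. The two balls therefore need separate treatment.

For a class $\mathcal F$, the minimax risk and the maximal risk of our estimator are
$$\mathcal R_n(\mathcal F)=\inf_{\check g}\sup_{f\in\mathcal F}\mathbb E\|\check g-g\|_2^2,\qquad \hat{\mathcal R}_n(\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\|\hat g-g\|_2^2 .$$
Finally, we put
$$\Sigma(f)=\frac{m^2}{2\pi}\int|f^*(t)|^{2m-2}\big(1-|f^*(t)|^2\big)dt\in(0,\infty].$$

### 2.2 Estimator

Let $\tilde f^*(t)=n^{-1}\sum_{v=1}^ne^{-itX_v}$. For a bounded symmetric Borel set $A$, define
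$$\hat g_A(x)=\frac1{2\pi}\int_A(\tilde f^*(t))^me^{itx}dt.\tag{2.1}$$
The estimator of CCN with bandwidth $h$ corresponds to $A=[-\pi/h,\pi/h]$.

### 2.3 A selection method for $A$

Set $j_0=\lceil\log_2\sqrt n\,\rceil$ and $j_1=\lceil\log_2(4n^m)\rceil$. We split the frequency axis into
$$B_*=\{|t|<2^{j_0}\},\qquad B_j=\{2^{j-1}\le|t|<2^j\},\quad j>j_0,$$
so that $|B_j|=2^j$. For a Borel set $S\subset B_j$ of positive measure, let
$$V_j(S)=\frac{|S|\,\ell_j(S)^m}{n^m},\qquad 
\ell_j(S)=\begin{cases}\min\big(j,\,1+\log_2(2^j/|S|)\big)&\text{if } j\le j_1,\\ j&\text{if } j>j_1.\end{cases}$$
We set $V_j(S)=0$ if $|S|=0$. For any Borel set $A$, let $V(A)=\sum_{j>j_0}V_j(A\cap B_j)$.

With $\kappa=2(512m)^m$, we choose
$$\hat A_j\in\operatorname*{argmax}_{S\subset B_j}\Big(\int_S|\tilde f^*(t)|^{2m}dt-\kappa V_j(S)\Big).\tag{2.2}$$
Our estimator is
$$\hat g=\hat g_{\hat A},\qquad \hat A=B_*\cup\bigcup_{j>j_0}\hat A_j.$$

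Let us check that it is well defined. Almost surely, $|\tilde f^*|^2$ is a nonconstant real analytic function, so its level sets are negligible. Among the subsets of $B_j$ of a given measure, the integral in (2.2) is therefore maximized by a set $\{t\in B_j:|\tilde f^*(t)|>\lambda\}$. Along these sets the criterion is continuous in $\lambda\in[0,1]$, and we take its largest maximizer. Then $\hat A$ is symmetric. It is bounded because $\hat A_j=\emptyset$ for $j>\max(j_1,n)$.

## 3 Results

### 3.1 Oracle inequality for $\hat g$

**Theorem 3.1** *Let $m\ge2$, and let $f$ be any density such that $g\in\mathbb L_2(\mathbb R)$.*

**Upper bound for the global $\mathbb L_2$-risk.** *For every $\varepsilon\in(0,1]$, every $n\ge2$ and every Borel set $A\subset\mathbb R$,*
$$\mathbb E\|\hat g-g\|_2^2\le\frac{(1+\varepsilon)m^2}{2\pi n}\int_A|f^*|^{2m-2}(1-|f^*|^2)+C_\varepsilon\Big(\int_{A^c}|g^*|^2+V(A)\Big)+\frac{C'_\varepsilon}{n^{m-1/2}}.\tag{3.1}$$
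*Here $C_\varepsilon$ depends only on $(m,\varepsilon)$, and $C'_\varepsilon$ depends only on $(m,\varepsilon)$ and an upper bound for $\|g\|_2$.*

**Comparison with the best bandwidth.** *In particular,*
$$\mathbb E\|\hat g-g\|_2^2\le C\inf_{h\ge n^{-m}}\Big(\frac1{hn^m}+\int_{|t|\ge\pi/h}|g^*|^2+\frac1n\int_{|t|\le\pi/h}|f^*|^{2m-2}\Big)+\frac{C'}{n^{m-1/2}},\tag{3.2}$$
*where $C$ depends only on $m$, and $C'$ only on $m$ and an upper bound for $\|g\|_2$.*

When $f\in\mathbb L_2(\mathbb R)$, the last integral in (3.2) is at most $2\pi\|f\|_2^2$. We then recover (1.1) without $(\log n)^m$. Inequality (3.1) is stronger, since $A$ can follow isolated peaks of $|f^*|$.

### 3.2 Performances of $\hat g$ over $\mathcal S_q(\beta,L)$

**Theorem 3.2** *Let $m\ge2$, $2\le q<\infty$, $\beta>0$ and $L>0$. Assume that $\rho=\beta+1/q>1/(2m)$, which is automatic if $q\le2m$. Put $\mathcal F=\mathcal S_q(\beta,L)$ and $\nu=(2m-2)/q$, and define $r_n$ as follows.*

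| Case | Condition | $r_n$ |
|---|---|---|
| **(i)** | $\rho>\frac1{2m-2}$ | $n^{-1}\sup_{f\in\mathcal F}\Sigma(f)$, the supremum being finite |
| **(ii)** | $\rho=\frac1{2m-2}$ | $\frac{m^2}{2\pi}L^{\nu}\,\big(2(m-1)\log n\big)^{1-\nu}\,n^{-1}$ |
| **(iii)** | $\frac1{2m}<\rho<\frac1{2m-2}$ | $n^{-m+1/(2\rho)}$ |

**Exact constants.** *In cases* **(i)** *and* **(ii)**, *both $\hat{\mathcal R}_n(\mathcal F)/r_n$ and $\mathcal R_n(\mathcal F)/r_n$ tend to $1$. In case* **(i)**, *moreover,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\big(n\,\mathbb E\|\hat g-g\|_2^2-\Sigma(f)\big)\le0.\tag{3.3}$$

**Rates of convergence.** *In case* **(iii)**, *there are constants $c,C>0$ such that, for large $n$,*
$$c\,r_n\le\mathcal R_n(\mathcal F)\le\hat{\mathcal R}_n(\mathcal F)\le C\,r_n.$$

For $q=2$, case **(i)** holds for every $\beta>0$. Hence on the Sobolev balls considered by CCN there is no slow regime.

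For $q=2m$, the three cases are separated by their threshold $\beta=1/(2m(m-1))$. At the threshold, the minimax risk is equivalent to
$$\frac{m^2}{2\pi}L^{1-1/m}\,\frac{(2(m-1)\log n)^{1/m}}{n}.$$
Below it, the minimax rate is $n^{-2m^2\beta/(2m\beta+1)}$. So their exponent is the right one when only the smoothness of $g$ is controlled, and adaptation costs no logarithm.

The next result shows that $\Sigma(f)$ in (3.3) is the local efficiency bound.

**Proposition 3.1** *Let $\mathcal F$ be a class of Theorem 3.2, or $\Lambda_q(s,L)$ with $2\le q\le2m-2$. For every $f_0\in\mathcal F$ and every $\eta>0$,*
$$\liminf_{n\to\infty}n\,\mathcal R_n\big(\{f\in\mathcal F:\|f^*-f_0^*\|_w\le\eta\}\big)\ge\Sigma(f_0).$$

In particular, the rate $1/n$ cannot hold uniformly on such a neighbourhood of $f_0$ unless $\star_{m-1}f_0\in\mathbb L_2(\mathbb R)$.

### 3.3 Performances of $\hat g$ over $\Lambda_q(s,L)$

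Since any $\beta>0$ gives the parametric rate when $q\le2m-2$, the boundary of that rate must be sought on a finer scale.

**Theorem 3.3** *Let $m\ge2$, $2\le q\le2m-2$, $L>0$ and $\mathcal F=\Lambda_q(s,L)$.*

**(iv)** *If $s>1$, the conclusions of case* **(i)** *of Theorem 3.2 hold.*

**(v)** *If $0\le s\le1$, there are constants $c,C>0$ such that $c\,n^{-s}\le\mathcal R_n(\mathcal F)\le\hat{\mathcal R}_n(\mathcal F)\le C\,n^{-s}$ for all $n\ge2$.*

Thus, on this scale, the parametric rate holds if and only if $s\ge1$. The case $q=2$, $s=0$ shows that no estimator is uniformly consistent when $f$ ranges over an $\mathbb L_2$-ball.

## 4 Example and computational aspects

Let $f$ be the gamma density with shape $a$ and unit scale, so that $|f^*(t)|=(1+t^2)^{-a/2}$. Then $f\in\mathbb L_2(\mathbb R)$ only for $a>1/2$, while Theorem 3.1 applies as soon as $a>1/(2m)$. Taking $h=n^{-1/(2a)}$ in (3.2), the risk of $\hat g$ is

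- $O(1/n)$ if $a>1/(2m-2)$,
- $O(\log n/n)$ if $a=1/(2m-2)$,
- $O(n^{-m+1/(2a)})$ if $1/(2m)<a<1/(2m-2)$.

Rule (2.2) is a one-dimensional search for a threshold in each block. One may discard the blocks $j>J_n$, for some $J_n\ge j_0$. The proof of (3.1) then applies unchanged to the sets $A\subset\{|t|<2^{J_n}\}$. Theorem 3.3 uses the full estimator, which may involve exponentially large frequencies. The value of $\kappa$ comes from the proof and is very conservative. We have not calibrated it and we report no simulations.

## Conclusion and perspectives

A single estimator attains the minimax rate over all the classes of Theorems 3.2 and 3.3, with the exact constant in cases **(i)**, **(ii)** and **(iv)**. The following questions remain open:

- the exact constants in cases **(iii)** and **(v)**,
- a practical choice of $\kappa$.

## 5 Proofs

Constants denoted by $c$, $C$, $C_\varepsilon$ may change from line to line and never depend on $n$. In Sections 5.1 and 5.2.1, they depend only on $m$ and on their subscripts, unless stated otherwise. Afterwards they may also depend on the parameters of the class. We write $\Delta=\tilde f^*-f^*$ and note that $\mathbb E|\Delta(t)|^2=(1-|f^*(t)|^2)/n$.

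### 5.1 Intermediary results

**Lemma 5.1** *For every integer $k\ge1$ and every $t$, we have $\mathbb E|\Delta(t)|^{2k}\le(4k/n)^k$.*

**Proof.** Let $(X_v')$ be an independent copy of the sample, and let $(\epsilon_v)$ be independent random signs. By symmetrization,
$$\mathbb E|\Delta(t)|^{2k}\le n^{-2k}\,\mathbb E\Big|\sum_v\epsilon_v(e^{-itX_v}-e^{-itX'_v})\Big|^{2k}.$$
Khintchine's inequality bounds the right-hand side by $(2k-1)!!\,(4/n)^k$, and $(2k-1)!!\le k^k$. □

**Lemma 5.2** *For $\varepsilon\in(0,1]$ and $u,v\in\mathbb C$,*
$$|(u+v)^m-u^m-mu^{m-1}v|\le\varepsilon|u|^{m-1}|v|+C_\varepsilon|v|^m,\tag{5.1}$$
$$|(u+v)^m-u^m|^2\le(1+\varepsilon)m^2|u|^{2m-2}|v|^2+C_\varepsilon|v|^{2m}.\tag{5.2}$$

**Proof.** The left-hand side of (5.1) is at most $\sum_{k\ge2}\binom mk|u|^{m-k}|v|^k$. Put $\delta=2^{-m}\varepsilon$. This sum is at most $\varepsilon|u|^{m-1}|v|$ if $|v|\le\delta|u|$, and at most $(2/\delta)^m|v|^m$ otherwise. Inequality (5.2) follows from (5.1) and $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, after renaming $\varepsilon$. □

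We use the following consequence of Bousquet's (2002) version of Talagrand's inequality.

**Lemma 5.3** *Let $\Psi$ be a countable class of real measurable functions, symmetric under $\psi\mapsto-\psi$, with $|\psi|\le1$ and $\operatorname{Var}\psi(X_1)\le\sigma^2$. Put $Z=\sup_{\psi\in\Psi}n^{-1}\sum_v(\psi(X_v)-\mathbb E\psi(X_1))$. Then, for $x>0$,*
$$\mathbb P\Big(Z>2\,\mathbb EZ+\sigma\sqrt{2x/n}+3x/n\Big)\le e^{-x}.$$

**Proposition 5.1** *Assume that $g\in\mathbb L_2(\mathbb R)$. Let $\kappa_0=2(128m)^m$ and*
$$W_j=\sup_{S\subset B_j}\Big(\int_S|\Delta|^{2m}-\kappa_0V_j(S)\Big)\ge0 .$$
*Then $\sum_{j>j_0}\mathbb EW_j\le C'n^{-m}$, where $C'$ depends only on $m$ and an upper bound for $\|g\|_2$.*

**Proof.** By continuity, the supremum can be restricted to a countable family of sets, so $W_j$ is measurable.

*Sets with $\ell_j(S)=j$.* Put $\tau_j=8mj/n$. Since $\kappa_0\ge(8m)^m$, these sets contribute at most
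$$W_j'=\int_{B_j}(|\Delta|^{2m}-\tau_j^m)_+ .$$
By Lemma 5.1 with $k=mj$,
$$\mathbb E(|\Delta(t)|^{2m}-\tau_j^m)_+\le\tau_j^{m-mj}\,\mathbb E|\Delta(t)|^{2mj}\le\tau_j^m2^{-mj}.$$
As $m\ge2$, we get $\sum_j\mathbb EW_j'\le\sum_j2^{j-mj}\tau_j^m\le Cn^{-m}$. This settles all blocks with $j>j_1$.

*Concentration for $j_0<j\le j_1$.* Let $G=\int|f^*|^{2m}=2\pi\|g\|_2^2$. Suppose first that
$$G\le n^{1/4}\quad\text{and}\quad 9j_1\le\sqrt n.\tag{5.3}$$
Fix $k\in\{2,\dots,j\}$. Let $p=2mk$, let $p'$ be its conjugate exponent, and set
$$Z_{j,k}=\Big(2^{-j}\int_{B_j}|\Delta|^p\Big)^{1/p}.$$
Lemma 5.1 and Jensen's inequality give $\mathbb EZ_{j,k}\le2\sqrt{mk/n}$.

By duality, $Z_{j,k}$ is a supremum as in Lemma 5.3, over the functions
$$\psi_u(x)=\operatorname{Re}\,2^{-j}\int_{B_j}u(t)e^{-itx}dt.$$
Here $u$ ranges over a countable symmetric dense subset of the unit ball of the complex space $\mathbb L_{p'}(B_j,2^{-j}dt)$. Clearly $|\psi_u|\le1$. Extending $u$ by zero, Young's convolution inequality yields
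$$\mathbb E\psi_u(X_1)^2\le2^{-2j}\iint|u(t)||u(s)||f^*(t-s)|\,ds\,dt\le2^{-2j}\|u\|_{p'}^2\|f^*\|_{p/2}\le(2^{-j}G)^{1/(mk)}.$$
The last step uses $\|u\|_{p'}\le2^{j/p'}$, $p/2\ge2m$ and $|f^*|\le1$.

By (5.3) and $2^j\ge\sqrt n$, we have $G\le2^{j/2}$. Since $e^{-y}\le1/(ey)$ for $y>0$, we may take
$$\sigma^2=\frac{2mk}{e\,j\log2}.$$
Apply Lemma 5.3 with $x=3j\log2$. Then $\sigma\sqrt{2x/n}\le3\sqrt{mk/n}$, and $3x/n\le n^{-1/2}$ by (5.3). Hence the event
$$\Omega_j=\Big\{Z_{j,k}\le8\sqrt{mk/n}\ \text{ for all }k=2,\dots,j\Big\}$$
satisfies $\mathbb P(\Omega_j^c)\le j2^{-3j}$.

*Sets with $\ell=\ell_j(S)<j$.* For such a set, $2^j/|S|=2^{\ell-1}$ and $\ell\ge1$. Choose $k=\max(2,\lceil\ell\rceil)$, so that $\ell\le k\le\min(j,2\ell)$. On $\Omega_j$, Hölder's inequality gives
$$\int_S|\Delta|^{2m}\le|S|\Big(\frac{2^j}{|S|}\Big)^{1/k}Z_{j,k}^{2m}\le2|S|\Big(\frac{128m\ell}{n}\Big)^m=\kappa_0V_j(S).$$
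Therefore $W_j\le W_j'+\mathbf 1_{\Omega_j^c}\int_{B_j}|\Delta|^{2m}$. By the Cauchy–Schwarz inequality and Lemma 5.1, the last term has expectation at most $(8m/n)^m\sqrt j\,2^{-j/2}$. This is summable in $j$, which proves the claim under (5.3).

If (5.3) fails, then $n$ is bounded in terms of $m$ and $G$. The crude bound $\sum_{j_0<j\le j_1}\mathbb EW_j\le2^{j_1+1}(4m/n)^m\le C$ is then sufficient. □

The lower bounds in cases **(i)** to **(iv)** all come from the next result. We denote by $\mathrm{DP}(NP_0)$ the Dirichlet process with total mass $N>0$ and base probability $P_0$.

**Proposition 5.2** *Let $T>0$, $Q\sim\mathrm{DP}(NP_0)$ and $f_Q=K_T\star Q$. For every $r\ge1$ and every $t$,*
$$\mathbb E|Q^*(t)-P_0^*(t)|^r\le C_rN^{-r/2}.\tag{5.4}$$
*Let $\mathcal F$ be a class of densities with $\star_mf\in\mathbb L_2(\mathbb R)$, such that $\{f_Q\in\mathcal F\}$ is an event. Put $\theta=\mathbb P(f_Q\notin\mathcal F)$. Then, for every $\varepsilon\in(0,1]$,*
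$$2\pi\mathcal R_n(\mathcal F)\ge\int(K_T^*)^{2m}|P_0^*|^{2m-2}\left(\frac{m^2N(1-|P_0^*|^2)}{(N+1)(N+n)}-\frac{C(\varepsilon+\sqrt\theta)}{N}\right)-\frac{C_\varepsilon T}{N^m}.\tag{5.5}$$

**Proof.** Given $Q$, let $Y_1,Y_2,\dots$ be *i.i.d.* with law $Q$. We use two facts from Ferguson (1973). First, $Q^*(t)$ has mean $P_0^*(t)$ and variance $(1-|P_0^*(t)|^2)/(N+1)$. Second, given $Y_1,\dots,Y_k$, the law of $Q$ is $\mathrm{DP}(NP_0+\sum_{v\le k}\delta_{Y_v})$.

*Moments.* Fix $t$. The martingale
$$M_k=\mathbb E(Q^*(t)\mid Y_1,\dots,Y_k)=\frac{NP_0^*(t)+\sum_{v\le k}e^{-itY_v}}{N+k}$$
starts from $P_0^*(t)$ and converges almost surely to $Q^*(t)$. Its increments have modulus at most $2/(N+k)$, and the squares of these bounds sum to at most $4/N$. The Azuma–Hoeffding inequality, applied to the real and imaginary parts, gives (5.4).

Next, let $v_n=\mathbb E|Q^*(t)-M_n|^2$. The two facts above give
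$$(N+n+1)v_n=1-\mathbb E|M_n|^2=1-\mathbb E|Q^*(t)|^2+v_n,$$
$$1-\mathbb E|Q^*(t)|^2=\frac{N(1-|P_0^*(t)|^2)}{N+1}.$$
Hence
$$v_n=\frac{N(1-|P_0^*(t)|^2)}{(N+1)(N+n)}.\tag{5.6}$$

*Reduction to two posterior draws.* Let $\xi_1,\dots,\xi_n$ be *i.i.d.* with density $K_T$, independent of $Q$ and the $Y_v$. Put $X_v=Y_v+\xi_v$. Given $Q$, the $X_v$ form a sample from $f_Q$. Any estimator $\check g$ is a function of $\mathcal D=(Y_v,\xi_v)_{v\le n}$, and the posterior law of $Q$ given $\mathcal D$ depends only on $Y_1,\dots,Y_n$.

Let $Q'$ be a conditionally independent copy of $Q$ given $\mathcal D$. Write $g_Q=\star_mf_Q$, $\mathcal E=\{f_Q\in\mathcal F\}$ and $\Gamma=\mathcal E\cap\{f_{Q'}\in\mathcal F\}$. Expanding the square,
$$\mathbb E\big(\mathbf 1_\Gamma\|g_Q-g_{Q'}\|_2^2\mid\mathcal D\big)=2\,\mathbb P(\mathcal E\mid\mathcal D)\,\mathbb E\big(\mathbf 1_{\mathcal E}\|g_Q-\check g\|_2^2\mid\mathcal D\big)-2\big\|\mathbb E(\mathbf 1_{\mathcal E}(g_Q-\check g)\mid\mathcal D)\big\|_2^2 .$$
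The maximal risk of $\check g$ over $\mathcal F$ is at least $\mathbb E(\mathbf 1_{\mathcal E}\|g_Q-\check g\|_2^2)$. By Parseval's identity, it follows that
$$2\pi\mathcal R_n(\mathcal F)\ge\frac12\int K_T^*(t)^{2m}\,\mathbb E\big(\mathbf 1_\Gamma|Q^*(t)^m-Q'^*(t)^m|^2\big)dt.\tag{5.7}$$

*Linearization.* Fix $t$ and put $z=P_0^*(t)$, $U=Q^*(t)-z$ and $U'=Q'^*(t)-z$. Both $U$ and $U'$ satisfy (5.4). By (5.1),
$$Q^*(t)^m-Q'^*(t)^m=mz^{m-1}(U-U')+R,$$
where
$$(\mathbb E|R|^2)^{1/2}\le C\varepsilon|z|^{m-1}N^{-1/2}+C_\varepsilon N^{-m/2}.$$
We have $\mathbb E|U-U'|^2=2v_n$. Since $\mathbb P(\Gamma^c)\le2\theta$, the Cauchy–Schwarz inequality gives $\mathbb E(\mathbf 1_{\Gamma^c}|U-U'|^2)\le C\sqrt\theta/N$. The cross term satisfies
$$|z|^{m-1}\mathbb E(|U-U'||R|)\le C\varepsilon|z|^{2m-2}N^{-1}+C_\varepsilon N^{-m},$$
where we used $C_\varepsilon xy\le\varepsilon x^2+C_\varepsilon^2y^2/\varepsilon$. From $|a+b|^2\ge|a|^2-2|a||b|$ we obtain
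$$\tfrac12\,\mathbb E\big(\mathbf 1_\Gamma|Q^*(t)^m-Q'^*(t)^m|^2\big)\ge|z|^{2m-2}\Big(m^2v_n-\frac{C(\varepsilon+\sqrt\theta)}N\Big)-\frac{C_\varepsilon}{N^m}.$$
Together with (5.6) and (5.7), this proves (5.5). □

### 5.2 Proof of the main results

#### 5.2.1 Proof of Theorem 3.1

For a Borel set $S$, put
$$F(S)=\int_S|f^*|^{2m},\qquad\tilde F(S)=\int_S|\tilde f^*|^{2m},\qquad H(S)=\int_S|\Delta|^{2m}.$$
With $b=2^{2m-1}$, we have $\tilde F\le b(F+H)$, $F\le b(\tilde F+H)$ and $\kappa=2b\kappa_0$. Moreover,
$$H(S)\le\kappa_0V_j(S)+W_j\quad\text{for all } S\subset B_j.\tag{5.8}$$

*Bound in one block.* Let $A_j=A\cap B_j$. We compare $\hat A_j$ with $A_j$ in (2.2) and cancel the integral over their intersection. Using (5.8) for $\hat A_j$, we get
$$\begin{aligned}\tilde F(A_j\setminus\hat A_j)+\kappa V_j(\hat A_j)&\le\tilde F(\hat A_j\setminus A_j)+\kappa V_j(A_j)\\&\le bF(B_j\setminus A_j)+b\kappa_0V_j(\hat A_j)+bW_j+\kappa V_j(A_j).\end{aligned}$$
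Set $E_j=F(B_j\setminus A_j)+V_j(A_j)+W_j$. Since $\kappa=2b\kappa_0$, it follows that
$$\tilde F(A_j\setminus\hat A_j)+V_j(\hat A_j)\le CE_j.$$
By (5.8) again, $H(\hat A_j)\le CE_j$ and
$$F(B_j\setminus\hat A_j)\le F(B_j\setminus A_j)+b\tilde F(A_j\setminus\hat A_j)+bH(A_j)\le CE_j.$$
Summing over $j>j_0$ gives
$$H(\hat A)+F(\hat A^c)\le C\Big(F(A^c)+V(A)+\sum_{j>j_0}W_j\Big)+H(B_*).\tag{5.9}$$

*Upper bound for the global $\mathbb L_2$-risk.* By Parseval's identity,
$$2\pi\|\hat g-g\|_2^2=\int_{\hat A}|(\tilde f^*)^m-(f^*)^m|^2+F(\hat A^c).$$
We apply (5.2) on $\hat A$. On $\hat A\setminus A$, we also use $|f^*|^{2m-2}|\Delta|^2\le|f^*|^{2m}+|\Delta|^{2m}$. This yields
$$2\pi\|\hat g-g\|_2^2\le(1+\varepsilon)m^2\int_A|f^*|^{2m-2}|\Delta|^2+C_\varepsilon\big(H(\hat A)+F(A^c)\big)+F(\hat A^c).$$
Now insert (5.9) and take expectations. Proposition 5.1 controls $\sum_j\mathbb EW_j$, and Lemma 5.1 gives $\mathbb EH(B_*)\le Cn^{1/2-m}$. This proves (3.1).

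*Comparison with the best bandwidth.* The function $u(1+\log_2(1/u))^m$ is bounded on $(0,1]$. Therefore
$$V_j(S)\le C2^jn^{-m}\quad\text{for } S\subset B_j,\ j\le j_1.\tag{5.10}$$
If $h\ge n^{-m}$, the set $A=[-\pi/h,\pi/h]$ only meets blocks with $j\le j_1$ and $2^j\le2\pi/h$. So $V(A)\le C/(hn^m)$, and (3.2) follows. □

#### 5.2.2 Proof of Proposition 3.1

We apply Proposition 5.2 to the neighbourhood in the statement. We take $P_0$ with density $f_0$, $N=\delta n$ for a fixed $\delta>0$, and $T$ fixed.

Since $K_T^*<1$ away from the origin, $\|K_T^*f_0^*\|_w<L^{1/q}$. By dominated convergence, $\|K_T^*f_0^*-f_0^*\|_w<\eta$ when $T$ is large enough. By (5.4), $\mathbb E\|K_T^*(Q^*-f_0^*)\|_w^q\to0$ as $n\to\infty$. Hence $\theta\to0$.

Also $nT/N^m\to0$. By (5.5), the lower limit in the statement is at least
$$\frac1{2\pi}\int(K_T^*)^{2m}|f_0^*|^{2m-2}\Big(\frac{m^2(1-|f_0^*|^2)}{1+\delta}-\frac{C\varepsilon}\delta\Big).$$
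We let $\varepsilon\to0$, then $\delta\to0$, and finally $T\to\infty$ by monotone convergence. □

#### 5.2.3 Proof of Theorem 3.2

**Upper bounds.** Let $f\in\mathcal F$. We apply (3.1) with $A=\{t:|f^*(t)|>n^{-1/2}\}$. Put $T=n^{1/(2\rho)}$ and $J=\log_2T$. Then $1<T<n^m$ and $n^{q/2}T^{-q\beta}=T$.

*Bias.* The part of $A^c$ in $[-T,T]$ contributes at most $2Tn^{-m}$. If $q\le2m$, the remaining part contributes at most
$$n^{q/2-m}\int_{|t|>T}|f^*|^q\le LTn^{-m}.$$
If $q>2m$, Hölder's inequality and $2m\rho>1$ give
$$\int_{|t|>T}|f^*|^{2m}\le L^{2m/q}\Big(\int_{|t|>T}(1+t^2)^{-m\beta q/(q-2m)}dt\Big)^{1-2m/q}\le CT^{1-2m\rho}=CTn^{-m}.$$
The same inequality on the whole line shows that $\|g\|_2$ is bounded on $\mathcal F$. When $q\le2m$, this follows directly from $|f^*|\le1$.

*Penalty.* By (5.10), the blocks with $j\le J$ contribute at most $CTn^{-m}$. For $j>J$, Markov's inequality gives
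$$|A\cap B_j|=u_j\,T\,2^{-q\beta(j-J)}\quad\text{with } 0\le u_j\le2^{q\beta}L.$$
We may assume $u_j>0$. If $j\le j_1$, then
$$\ell_j(A\cap B_j)\le1+(1+q\beta)(j-J)+\log_2(1/u_j).$$
If $j>j_1$, then $j>m\log_2n=2m\rho J$, so that $\ell_j(A\cap B_j)=j\le C(j-J)$. In both cases,
$$V_j(A\cap B_j)\le C(1+j-J)^m\,2^{-q\beta(j-J)}\,Tn^{-m}.$$
Summing over $j$, we get $V(A)\le CTn^{-m}$. Thus, uniformly on $\mathcal F$,
$$\mathbb E\|\hat g-g\|_2^2\le\frac{(1+\varepsilon)m^2}{2\pi n}\int_A|f^*|^{2m-2}(1-|f^*|^2)+C_\varepsilon\big(Tn^{-m}+n^{1/2-m}\big).\tag{5.11}$$

*Variance.* If $q\le2m-2$, we are in case **(i)** and $\int|f^*|^{2m-2}\le L$. If $q>2m-2$, then $\nu<1$, and for $0<R\le\infty$ Hölder's inequality gives
$$\int_{|t|\le R}|f^*|^{2m-2}\le L^\nu\Big(\int_{|t|\le R}(1+t^2)^{-(m-1)\beta/(1-\nu)}dt\Big)^{1-\nu}.\tag{5.12}$$
The exponent $(m-1)\beta/(1-\nu)$ is larger than, equal to or smaller than $1/2$ in cases **(i)**, **(ii)** and **(iii)** respectively. Still for $q>2m-2$, the definition of $A$ gives
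$$\frac1n\int_{A\cap\{|t|>T\}}|f^*|^{2m-2}\le n^{q/2-m}\int_{|t|>T}|f^*|^q\le LTn^{-m}.\tag{5.13}$$

**(i)** The bounds above, with $R=\infty$, show that $\sup_{\mathcal F}\Sigma<\infty$. Moreover $Tn^{-m}=o(1/n)$. Since $\varepsilon$ is arbitrary, (5.11) gives (3.3).

**(ii)** Here $T=n^{m-1}$ and $Tn^{-m}=1/n$. For $R=T$, the right-hand side of (5.12) equals $L^\nu(2\operatorname{arsinh}T)^{1-\nu}$. Hence (5.11) and (5.13) give $\limsup\hat{\mathcal R}_n(\mathcal F)/r_n\le1$.

**(iii)** For $R=T$, the right-hand side of (5.12) is at most $CT^{1-(2m-2)\rho}=CTn^{1-m}$. Hence $\hat{\mathcal R}_n(\mathcal F)\le CTn^{-m}=Cr_n$.

**Lower bounds.** Case **(i)** follows from Proposition 3.1 by taking the supremum over $f_0\in\mathcal F$. In the other two cases we apply Proposition 5.2, with a new value of $T$. By (5.4), for $T\ge1$,
$$\mathbb E\|K_T^*(Q^*-P_0^*)\|_w^q\le CT^{q\rho}N^{-q/2}.\tag{5.14}$$
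We also use $\|K_{1/n}^*\|_w^q\le C/n$.

**(ii)** Fix $\delta\in(0,1)$ and take
$$N=\delta n,\qquad T=\frac{n^{m-1}}{\log n},\qquad a=(1-\delta)\Big(\frac L{2\operatorname{arsinh}T}\Big)^{1/q},$$
$$P_0^*(t)=a(1+t^2)^{-\rho/2}+(1-a)K_{1/n}^*(t).$$
The function $(1+t^2)^{-\rho/2}$ is the characteristic function of a difference of two independent gamma variables with shape $\rho/2$. Since $a\to0$, $P_0$ is a probability for large $n$.

As $w(t)(1+t^2)^{-q\rho/2}=(1+t^2)^{-1/2}$, we have $\|K_T^*P_0^*\|_w\le(1-\delta)L^{1/q}+o(1)$. The right-hand side of (5.14) tends to zero, because $T^\rho=\sqrt n\,(\log n)^{-\rho}$. Hence $\theta\to0$.

For $|t|>1/n$, we have $|P_0^*(t)|\le a\to0$ and $|P_0^*(t)|^{2m-2}=a^{2m-2}(1+t^2)^{-1/2}$. Moreover,
$$\int K_T^*(t)^{2m}(1+t^2)^{-1/2}dt\sim2\log T.$$
The interval $|t|\le1/n$ contributes $O(n^{-2})$ to (5.5), and $T/N^m=o(1/n)$. Consequently
$$\liminf_{n\to\infty}\frac{\mathcal R_n(\mathcal F)}{r_n}\ge(1-\delta)^{2m-2}\Big(\frac1{1+\delta}-\frac{C\varepsilon}\delta\Big).$$
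We let $\varepsilon\to0$ and then $\delta\to0$.

**(iii)** Choose $\varepsilon$ and $\theta_0>0$ such that $C(\varepsilon+\sqrt{\theta_0})\le1/6$, where $C$ is the constant in (5.5). For constants $D$ and $\delta$ specified below, take
$$N=n,\qquad T=\delta n^{1/(2\rho)},\qquad a=\frac D{\sqrt n},\qquad P_0^*=a+(1-a)K_{1/n}^*.$$
Thus $P_0$ has an atom of mass $a$ at zero.

Suppose that $\theta\le\theta_0$ and that $n$ is large. For $|t|>1/n$, the bracket in (5.5) is then at least $1/(2n)$. For $|t|\le1/n$, it is at least $-1/(6n)$. Since $\int(K_T^*)^{2m}=2T/(2m+1)$, we obtain
$$2\pi\mathcal R_n(\mathcal F)\ge\frac T{n^m}\Big(\frac{D^{2m-2}}{2(2m+1)}-C_\varepsilon\Big)-\frac1{n^2}.$$
Fix $D$ so that the last bracket is at least $1$. By (5.14),
$$\mathbb E\|K_T^*Q^*\|_w^q\le C\big(n^{-1}+(D^q+1)\delta^{q\rho}\big).$$
So Markov's inequality gives $\theta\le\theta_0$ for a small enough $\delta$ and all large $n$. Finally, $Tn^{-m}=\delta r_n$ and $n^{-2}=o(r_n)$. This completes the proof. □

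#### 5.2.4 Proof of Theorem 3.3

**Upper bounds.** On $\mathcal F$, both $\int|f^*|^{2m-2}$ and $\int|g^*|^2$ are at most $L$. We apply (3.1) with
$$A=B_*\cup\bigcup_{j>j_0}\{t\in B_j:|f^*(t)|^2>j/n\}.$$
Since $\ell_j\le j$, and $\log(e+|t|)\ge cj$ on $B_j$,
$$\begin{aligned}\int_{A^c}|g^*|^2+V(A)&\le\sum_{j>j_0}\int_{B_j}\min\big(|f^*|^2,j/n\big)^m\\&\le\sum_{j>j_0}\min(1,j/n)\int_{B_j}|f^*|^q\le CL\sup_{j>j_0}j^{-s}\min(1,j/n).\end{aligned}$$
The supremum is at most $n^{-s}$ if $s\le1$. If $s>1$, it is at most $j_0^{1-s}/n=o(1/n)$. This proves the upper bound in **(v)**, and (3.3) in case **(iv)**.

**Lower bounds.** Case **(iv)** follows from Proposition 3.1. For **(v)**, let $M=2^{n+1}$, $\eta\in(0,1]$ and
$$f_l(x)=K_\eta(x)\big(1+\cos(2lx)\big),\qquad l=1,\dots,M.$$
We have
$$f_l^*(t)=K_\eta^*(t)+\tfrac12K_\eta^*(t-2l)+\tfrac12K_\eta^*(t+2l),$$
and the three terms have essentially disjoint supports. Thus $f_l$ is a density and $\|f_l^*\|_w^q\le C\eta n^s$. Taking $\eta=cn^{-s}$ with $c$ small ensures that $f_l\in\mathcal F$ for every $l$.

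For $l\ne l'$, Parseval's identity gives $\|\star_mf_l-\star_mf_{l'}\|_2^2=c_m\eta$, where $c_m>0$ depends only on $m$. Let $\mathbb P_l$ be the law of the sample under $f_l$. Since $f_l\le2K_\eta$, every decision rule $\hat l$ satisfies
$$\frac1M\sum_{l=1}^M\mathbb P_l(\hat l=l)\le\frac{2^n}M=\frac12.$$
Given an estimator $\check g$, let $\hat l$ be the index of the closest $\star_mf_l$. When $\hat l\ne l$, we have $\|\check g-\star_mf_l\|_2^2\ge c_m\eta/4$. Hence $\mathcal R_n(\mathcal F)\ge c_m\eta/8$, which is of order $n^{-s}$. □
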